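# A SHARP UPPER LIMIT ON SIGNAL STRENGTH FOR FORWARD SELECTION IN ULTRA-HIGH DIMENSIONAL POISSON VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Honda and Lin (2020) established forward screening for generalized varying coefficient models under a bounded linear predictor. We determine how far this condition can be relaxed for Poisson responses with independent standard normal covariates. We take $\log p$ to be a power of $n$ lying between the spline dimension and $n$. The relevant coefficients are Lipschitz and bounded away from zero, and the largest squared norm $\sigma^2$ of the coefficient vector is $O(\log n)$. The critical value of $\sigma^2$ is $2\log(n/\log p)$. Below it by a constant factor, and with $o(\log n)$ relevant covariates, both ML-type and sequentially conditional forward selection choose all the relevant covariates first. Above it by a constant factor, the ML-type procedure chooses no relevant covariate in its first $n^\gamma$ steps, for an explicit $\gamma>0$, provided that the norm is constant in the index variable and no single coefficient dominates. Two relevant covariates are enough for this failure, and no stopping rule can repair it. A simple marginal statistic recovers the true model on both sides of the threshold.

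*Key words and phrases:* B-spline basis, forward procedure, lower bound, phase transition, Poisson regression, screening consistency.

## 1. Introduction

Let $(Y_i,\boldsymbol X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,\boldsymbol X,Z)$. Here $Z$ is uniform on $[0,1]$, $\boldsymbol X\sim N(0,I_p)$ is independent of $Z$, and

$$Y_i\mid \boldsymbol X_i,Z_i\sim \mathrm{Poisson}(e^{\eta_i^*}),\qquad \eta_i^*=\boldsymbol X_i^T\boldsymbol g(Z_i). \tag{1.1}$$

The vector $\boldsymbol g=(g_1,\dots,g_p)^T$ may depend on $n$. We write $\mathcal M=\{j:g_j\not\equiv0\}$ and $\sigma^2=\sup_z\|\boldsymbol g(z)\|^2$. Covariates outside $\mathcal M$ are called noise covariates.

Forward screening was studied by Wang (2009) for linear models, by Cheng, Honda and Zhang (2016) for varying coefficient models, and by Zheng, Hong and Li (2020) for generalized linear models. Honda and Lin (2020) treated generalized varying coefficient models. They proved screening consistency for an ML-type procedure (FR) and a sequentially conditional one (SC).

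The last two papers require bounded covariates and coefficient vectors of bounded $L_1$ norm. In Honda and Lin (2020) these are Assumptions X(1) and CF(1), introduced to keep the proofs manageable. Their simulations test robustness with normal covariates. For the Poisson model, however, they divide the coefficients by 4 or 6 to keep the means small. This raises the question of whether a strong signal is only a technical difficulty or actually defeats the procedure.

We show that it defeats FR, and we locate the transition at

$$\sigma^2=2\log(n/\log p). \tag{1.2}$$

The assumptions are those summarized in the abstract and stated in Section 2. Below (1.2), both procedures select in the correct order, for $\log p$ up to any power of $n$ less than one. The conditions of Honda and Lin (2020) require $\log p=o(n^{3/5})$. Above (1.2), for coefficient vectors of constant norm without a dominant entry, FR selects only noise for polynomially many steps.

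The following informal picture explains (1.2). Most of the total count is carried by about $ne^{-\sigma^2/2}$ observations. Among $p$ noise columns, some column takes nearly any prescribed values on almost $\log p$ observations. Once the second number exceeds the first, one noise covariate fits the large counts better than any single relevant covariate. The main work is to show that this mistake persists. A relevant covariate can then enter only with a tiny coefficient, since otherwise it spoils the fit of the large counts. We show that some noise covariate imitates such a contribution and improves on it.

The quantity $ne^{-\sigma^2/2}$ is familiar from the random energy model of Derrida (1981). It also appears in the importance sampling threshold of Chatterjee and Diaconis (2018), since $\sigma^2/2$ is the Kullback–Leibler divergence of the count-weighted design from the original one. Spurious fits by noise columns were emphasized by Fan and Lv (2008). Lerasle and Roche (2026) study the maximum likelihood estimator in the Poisson model under Gaussian design, whereas our fits are misspecified and chosen from the data.

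Earlier lower bounds for greedy selection have other causes. Those of Somani et al. (2018) rest on ill-conditioned designs, and those of Su (2018) on a large number of relevant covariates. Our covariates are independent and $|\mathcal M|=2$ is allowed. The approximation guarantees of Elenberg et al. (2018) depend on a ratio of curvature bounds for the likelihood, which is unbounded here. We know of no earlier upper limit on signal strength for FR.

Section 2 contains the procedures and the theorems, and Section 3 gives examples. The theorems are proved in Section 4, and Section 5 lists what remains open. Five lemmas are proved in the supplementary section at the end.

Throughout, $c$ and $C$ are positive constants that may change between occurrences, and "w.h.p." means with probability tending to 1. The $o(1)$ terms in exponents are deterministic and uniform over the sets and indices considered. We write $S+j$ for $S\cup\{j\}$.

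## 2. Forward selection and its critical signal strength

### 2.1 Notation

Divide $[0,1]$ into $J$ cells $I_1,\dots,I_J$ of equal length. Let $B_1,\dots,B_L$, $L=J+r-1$, be the B-splines of a fixed order $r\ge1$ on these cells, and let $\mathcal G$ be their span. The $B_k$ are nonnegative and sum to one, and each is positive on at most $r$ adjacent cells. The choice $r=J=1$ gives ordinary Poisson regression. Put $\|h\|_l=\sup_{I_l}|h|$.

An intercept function is always fitted and is not counted in $S$. For $S\subset\{1,\dots,p\}$, define

$$\mathcal V_S=\Big\{\eta\in R^n:\ \eta_i=h_0(Z_i)+\sum_{j\in S}X_{ij}h_j(Z_i),\ \ h_0,h_j\in\mathcal G\Big\}.$$

With $0\log0=0$, let

$$d(y,t)=e^t-yt-y+y\log y\ge0,\qquad D(\eta)=\sum_{i=1}^nd(Y_i,\eta_i),\qquad D(S)=\inf_{\eta\in\mathcal V_S}D(\eta).$$

Minimizing $D$ is the same as maximizing the log-likelihood.

### 2.2 The two procedures

Both procedures start from $S_0=\emptyset$ and set $S_k=S_{k-1}+j_k$. With $S=S_{k-1}$, the index $j_k\notin S$ is chosen as follows.

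**(FR)** Minimize $D(S+j)$ over $j$.

**(SC)** Let $\widehat\eta_S$ attain $D(S)$. Minimize $\inf_{h\in\mathcal G}\sum_i d\big(Y_i,\widehat\eta_{iS}+h(Z_i)X_{ij}\big)$ over $j$.

Ties go to the smallest index. We study the sequence $S_1,S_2,\dots$ itself, since a stopping rule only selects one of its members.

### 2.3 Assumptions and main theorems

**Assumption D:** $\log p=n^{\zeta+o(1)}$ and $L=n^{\lambda+o(1)}$, where $0\le\lambda<\zeta<1$.

**Assumption G:**

(1) $\mathcal M\neq\emptyset$, and $|g_j(z)|\ge c_g>0$ for all $j\in\mathcal M$ and all $z$.

(2) $\|\boldsymbol g(z)-\boldsymbol g(z')\|\le C|z-z'|\log n$. If $\lambda=0$, then $\boldsymbol g$ is constant.

(3) $\sigma^2/(2\log n)\to a^2$ for some $a\in[0,\infty)$.

Assumption G implies $|\mathcal M|=O(\log n)$. Put $a_c=\sqrt{1-\zeta}$, so that (1.2) corresponds to $a=a_c$. The first theorem covers signals from constant size up to this level.

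**Theorem 1.** *Suppose that Assumptions D and G hold, $a<a_c$, and $|\mathcal M|=o(\log n)$. Then both FR and SC satisfy $S_{|\mathcal M|}=\mathcal M$ w.h.p.*

The lower bound needs one more assumption, which implies $|\mathcal M|\ge2$.

**Assumption N:** For all $z$, $\|\boldsymbol g(z)\|=\sigma$ and $\max_jg_j^2(z)\le(1-c_N)\sigma^2$, where $c_N>0$ is fixed.

For $0<\gamma<\min(\zeta-\lambda,1-\zeta)$, define

$$\psi(t)=1-t^2+2at,\qquad u_\gamma=\sqrt{1-\zeta-\gamma},\qquad v_\gamma=\min\big(a,\sqrt{1-\lambda-\gamma}\big).$$

We call $\gamma$ *admissible* if it lies in this range and

$$8a(a_c-u_\gamma)<\psi(v_\gamma)-\psi(a_c). \tag{2.1}$$

When $a>a_c$, every sufficiently small $\gamma>0$ is admissible. Indeed, as $\gamma\to0$ the left side tends to zero, while the right side has a positive limit because $\psi$ increases on $[0,a]$.

**Theorem 2.** *Suppose that Assumptions D, G and N hold and $a>a_c$. Let $\gamma$ be admissible and $K=\lfloor n^\gamma\rfloor$. Then FR satisfies $S_K\cap\mathcal M=\emptyset$ w.h.p.*

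Hence, whatever stopping rule is used, FR w.h.p. either misses every relevant covariate or returns at least $K$ noise covariates. This includes the criterion of Honda and Lin (2020), with any number of additional steps after the criterion is first met. Their theorems are not contradicted, because our model violates their boundedness assumptions.

The failure is not caused by a lack of information, and exhaustive search with the same likelihood can avoid it.

**Theorem 3.** *Suppose that Assumptions D and G hold.*

*(i) For any $a$, w.h.p. the $|\mathcal M|$ largest values of $|\sum_i1\{Y_i>0\}X_{ij}|$ are those with $j\in\mathcal M$.*

*(ii) Suppose also that Assumption N holds, $a>a_c$, and every $g_j$ belongs to $\mathcal G$. Then w.h.p. $\mathcal M$ is the unique minimizer of $D(S)$ over $|S|\le|\mathcal M|$.*

## 3. Examples

Assumption D is in force in this section, and $\epsilon\in(0,1)$ is fixed.

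**Example 1.** Let $\eta^*=\beta(X_1+X_2)$. If $\beta^2=(1-\epsilon)\log(n/\log p)$, FR w.h.p. selects $X_1$ and $X_2$ in its first two steps. If $\beta^2=(1+\epsilon)\log(n/\log p)$, it w.h.p. selects neither for polynomially many steps. Thus the constant in Theorem 1 cannot be improved for FR. When $\lambda>0$, the same transition occurs at (1.2) for $(g_1,g_2)=\sigma(\cos\vartheta(z),\sin\vartheta(z))$ with $\vartheta(z)=\pi(1+z)/6$.

**Example 2.** Individual coefficients need not be large. If $g_j\equiv1$ on $\mathcal M$, then $\sigma^2=|\mathcal M|$. Theorem 2 shows that FR fails when $|\mathcal M|=\lceil(2+\epsilon)\log(n/\log p)\rceil$. Logarithmically many unit effects are already too many.

**Example 3.** Take $L$ of order $n^{1/5}$, as in Honda and Lin (2020), and $\log p$ of order $n^{1/2}$. Their condition (2.6) then limits the model size to $o(n^{1/30})$. For $a=2$ and $\gamma=1/30$, the two sides of (2.1) are about $0.384$ and $0.407$, so $\gamma$ is admissible. Under Assumptions G and N, FR therefore spends more than that entire budget on noise covariates.

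## 4. Preliminaries and proofs

### 4.1 Preliminary facts

Let $\phi(t)=e^t-1-t$. We have $\phi(t)\ge\min(t^2,|t|)/3$ for all $t$, and $\phi(t)\le t^2$ for $|t|\le1$. For $y>0$, $d(y,t)=y\phi(t-\log y)$. We also use

$$d(y,t+s)-d(y,t)=-(y-e^t)s+e^t\phi(s), \tag{4.1}$$

$$d(y,t-s)\le d(y,t)+ys\quad(s\ge0),\qquad e^t\le2d(y,t)+2y. \tag{4.2}$$

The last inequality follows by minimizing $e^t/2-yt$ over $t$. Set

$$b_n=3\sqrt{\log n},\qquad m=\lfloor\log p/\log^7n\rfloor,\qquad\delta_n=\exp(-\log^2n).$$

Fix any $c>0$. Normal and Poisson tail bounds give, w.h.p.,

$$\max_{i}\max_{j\in\mathcal M}|X_{ij}|\le b_n,\qquad\max_iY_i\le n^C,\qquad \max_{i:\,\eta_i^*\ge c\log n}|\log Y_i-\eta^*_i|\le\frac1{\log n}. \tag{4.3}$$

The rest of this subsection assumes the conditions of Theorem 2. Then $\eta_i^*\sim N(0,\sigma^2)$ is independent of $Z_i$. Choose an admissible $\gamma'>\gamma$, and write $u=u_{\gamma'}$ and $v=v_{\gamma'}$, so that $0<u<a_c<v\le a$. Define $t_n$ by $1-\Phi(t_n)=m/(2n)$, so that $t_n=(a_c+o(1))\sqrt{2\log n}$. We use three groups of observations:

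$$H=\{i:\eta_i^*\ge2av\log n\},\qquad T=\{i:\eta_i^*>\sigma t_n\},\qquad A=\{i:0\le\eta_i^*-2au\log n\le1\}.$$

For large $n$, the sets $A$ and $T$ are disjoint. Put

$$R=n\exp(\sigma t_n-t_n^2/2)=n^{\psi(a_c)+o(1)},\qquad\text{where }\psi(a_c)=\zeta+2aa_c>1.$$

We claim that w.h.p.

$$|T|\le m,\qquad|A|=n^{\zeta+\gamma'+o(1)},\qquad\max_l\sum_{i\notin T,\,Z_i\in I_l}Y_i\le\frac{4R}J. \tag{4.4}$$

The first two statements are binomial tail bounds. For the third, $t_n<\sigma$ gives

$$\mathrm E[e^{\eta_i^*}1\{i\notin T\}]=e^{\sigma^2/2}\Phi(t_n-\sigma)\le R/n.$$

Each term $e^{\eta_i^*}1\{i\notin T\}$ is at most $e^{\sigma t_n}$, and $R/(Je^{\sigma t_n})=n^{\zeta-\lambda+o(1)}$. By Chernoff's bound, w.h.p. these terms sum to at most $2R/J$ in every cell. A conditional Poisson tail bound then gives (4.4).

Finally, let $S_0^\circ,S_1^\circ,\dots$ be the path of FR when it may select only noise covariates.

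### 4.2 Technical lemmas

Lemma 1 says that a low-dimensional subspace cannot approximate most coordinates of a random vector. Its proof is a compression argument of the kind used by Floyd and Warmuth (1995).

**Lemma 1.** *Let $\xi_1,\dots,\xi_q$ be independent with densities bounded by $\Lambda$, and let $E\subset R^q$ be a fixed subspace of dimension at most $q/4$. There is an absolute constant $c_*>0$ such that, with probability at least $1-e^{-q}$, every $x\in E$ has $|\xi_i-x_i|>c_*/\Lambda$ for at least $q/2$ indices.*

Lemma 2 supplies noise columns with prescribed values.

**Lemma 2.** *Suppose that Assumptions D and G hold. Fix $S\subset\mathcal M^c$ with $|S|\le n$, and condition on the responses, the index variables and the columns in $\mathcal M\cup S$. Let $U\subset\{1,\dots,n\}$ and real numbers $x_i,e_i$ be determined by these data, with $|U|\le2m$ and $|x_i|\le\log^3n$. For large $n$, with conditional probability at least $1-e^{-\sqrt p/2}$, some $f\notin\mathcal M\cup S$ satisfies*

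$$|X_{if}-x_i|\le\delta_n\ \ (i\in U),\qquad|X_{if}|\le b_n\ \ (i\notin U),\qquad\sum_{i\notin U}e_iX_{if}\ge0.$$

Lemma 3 gives the cost of adding one relevant covariate to a model consisting of noise.

**Lemma 3.** *Under the conditions of Theorem 2, the following holds w.h.p. For all $k<K$, $j\in\mathcal M$, $\eta^0\in\mathcal V_{S_k^\circ}$ and $h\in\mathcal G$, the vector $\eta_i=\eta^0_i+h(Z_i)X_{ij}$ satisfies*

$$D(\eta)\ge n^{\psi(v)-o(1)}\,\frac1J\sum_{l=1}^J\min(\|h\|_l^2,\|h\|_l).$$

Lemma 4 shows that an incomplete model leaves many large residuals.

**Lemma 4.** *Under the conditions of Theorem 2, the following holds w.h.p. For all $S$ with $|S|\le K$ and $\mathcal M\not\subset S$, and all $\eta\in\mathcal V_S$, at least half of the indices $i\in A$ satisfy*

$$\min\{|Y_i-e^{\eta_i}|,\ d(Y_i,\eta_i)\}\ge n^{2au-o(1)}.$$

Lemma 5 concerns the region below the threshold. Write

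$$\bar\mu(z)=e^{\|\boldsymbol g(z)\|^2/2},\qquad N=n\int_0^1\bar\mu(z)\,dz,\qquad\mu_{iS}=\mathrm E[Y_i\mid\boldsymbol X_{iS},Z_i].$$

**Lemma 5.** *Under the conditions of Theorem 1, there are $c>0$ and vectors $\widetilde\eta_S\in\mathcal V_S$ such that w.h.p., for all $S\subset\mathcal M$:*

*(i) $\max_i|\widetilde\eta_{iS}-\log\mu_{iS}|\le n^{-c}$ and $\sum_i(Y_i+\mu_{iS})\le CN$;*

*(ii) $D(\widetilde\eta_S)-D(S+f)\le n^{-c}N$ for all $f\notin\mathcal M$;*

*(iii) $|\sum_i(Y_i-\mu_{iS})X_{ij}|\ge c_gN/2$ for all $j\in\mathcal M\setminus S$.*

### 4.3 Proofs of Theorems 1–3

**Proof of Theorem 1.** W.h.p. every cell contains at least $r(|\mathcal M|+1)$ positive counts. Almost surely, an element of $\mathcal V_{\mathcal M}$ is determined by its values at these observations. Since $d(y,t)\to\infty$ as $|t|\to\infty$ when $y>0$, the minimizer $\widehat\eta_S$ exists for every $S\subset\mathcal M$.

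Fix $S\subsetneq\mathcal M$ and write $\widehat\mu_i=e^{\widehat\eta_{iS}}$. We have $D(S+f)\le D(S)\le D(\widetilde\eta_S)$. By Lemma 5(ii), a noise covariate therefore reduces $D$ by at most $n^{-c}N$ under either selection criterion.

The likelihood equations, (4.1), and the inequality $\phi(t)\ge(e^{t/2}-1)^2$ give

$$\sum_i\big(\widehat\mu_i^{1/2}-e^{\widetilde\eta_{iS}/2}\big)^2\le\sum_i\widehat\mu_i\,\phi(\widetilde\eta_{iS}-\widehat\eta_{iS})=D(\widetilde\eta_S)-D(S)\le n^{-c}N.$$

They also give $\sum_i\widehat\mu_i=\sum_iY_i\le CN$. By the Cauchy–Schwarz inequality and Lemma 5(i), $\sum_i|\widehat\mu_i-\mu_{iS}|\le Cn^{-c/2}N$. Hence (4.3) and Lemma 5(iii) yield

$$\Big|\sum_i(Y_i-\widehat\mu_i)X_{ij}\Big|\ge c_gN/3,\qquad j\in\mathcal M\setminus S.$$

Add $X_j$ to $\widehat\eta_S$ with the constant coefficient $\pm\log^{-2}n$, taking the sign of this sum. By (4.1), $D$ decreases by at least

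$$\frac{c_gN}{3\log^2n}-\frac{Cb_n^2N}{\log^4n}\ge\frac{cN}{\log^2n}.$$

This update is available to both FR and SC. So at every $S\subsetneq\mathcal M$, each remaining relevant covariate beats every noise covariate. The theorem follows by induction.

**Proof of Theorem 2.** We work on the events in (4.3), (4.4) and Lemmas 3 and 4. Put

$$\kappa=2a(a_c-u),\qquad\omega=\{\psi(v)-\psi(a_c)\}/2.$$

Admissibility of $\gamma'$ means $2\kappa<\omega$. Fix $\epsilon>0$ with $2\kappa+\epsilon<\omega$, and let $\tau=n^{-\kappa-\epsilon}$.

*Step 1: One noise covariate fits the large counts.* Apply Lemma 2 with $S=\emptyset$, $U=T$, $x_i=b_n\log Y_i$ and $e_i=0$. Take $\eta_i=X_{if}/b_n$. The observations in $T$ contribute $o(1)$ to $D(\eta)$. For $i\notin T$ we have $|\eta_i|\le1$, so $d(Y_i,\eta_i)\le e+Y_i\log Y_i$. By (4.3), (4.4) and monotonicity of $D$, w.h.p.

$$D(S_k^\circ)\le CR\log n\qquad\text{for all }k\ge1. \tag{4.5}$$

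*Step 2: Construction of a competitor.* Fix $S\subset\mathcal M^c$ with $|S|<K$, and fix $j\in\mathcal M$. Choose $\eta^0\in\mathcal V_S$ and $h\in\mathcal G$ so that $\eta_i=\eta_i^0+h(Z_i)X_{ij}$ satisfies

$$D(\eta)\le D(S+j)+\delta_n.$$

Taking the first suitable element of a fixed countable dense list of spline coefficients makes this choice measurable. It does not involve the columns outside $\mathcal M\cup S$. Define

$$\bar h=\sum_{k=1}^L\Big(\sup_{\{B_k>0\}}|h|\Big)B_k\in\mathcal G.$$

Then $\bar h\ge|h|$ and $\sum_l\|\bar h\|_l\le2r\sum_l\|h\|_l$.

Let $e_i=Y_i-e^{\eta_i}$, and let $A_1$ consist of the $m$ indices in $A$ with the largest $|e_i|$. Apply Lemma 2 with $U=T\cup A_1$ and

$$x_i=\frac{h(Z_i)X_{ij}+2b_n\bar h(Z_i)}{\bar h(Z_i)+\tau}\quad(i\in T),\qquad x_i=\mathrm{sgn}(e_i)\quad(i\in A_1).$$

These targets satisfy $|x_i|\le3b_n$. There are at most $(p+1)^K$ pairs $(S,j)$, and $K\log p=o(\sqrt p)$. Hence w.h.p. Lemma 2 provides a column $f$ for every pair simultaneously. Set

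$$\eta_i^\dagger=\eta_i^0-2b_n\bar h(Z_i)+\{\bar h(Z_i)+\tau\}X_{if}.$$

Then $\eta^\dagger\in\mathcal V_{S+f}$.

*Step 3: The competitor wins.* Suppose that FR first selects a relevant covariate $j$ at step $k+1\le K$. Then $S=S_k$ equals $S_k^\circ$, and $D(S+j)\le D(S_{k+1}^\circ)$. Take $\eta$, $h$, $f$ and $\eta^\dagger$ from Step 2 for this pair. By (4.5), $D(\eta)\le CR\log n$. Lemma 3 and the Cauchy–Schwarz inequality then give

$$\frac1J\sum_l\|\bar h\|_l\le n^{-\omega+o(1)}. \tag{4.6}$$

In particular, $\bar h\le n$.

For $i\in T$,

$$|\eta_i^\dagger-\eta_i|=\{\bar h(Z_i)+\tau\}|X_{if}-x_i|\le2n\delta_n.$$

By (4.2) and (4.3), $Y_i+e^{\eta_i}\le n^C$. So by (4.1), the contribution of $T$ to $D$ changes by at most $n^C\delta_n$.

For $i\notin T$ we have $|X_{if}|\le b_n$, and $\eta_i^\dagger=\eta_i+\tau X_{if}-\rho_i$ with

$$\rho_i=h(Z_i)X_{ij}+2b_n\bar h(Z_i)-\bar h(Z_i)X_{if}\in[0,\,4b_n\bar h(Z_i)].$$

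The choice of $f$ also gives $\sum_{i\notin T}e_iX_{if}\ge\frac12\sum_{i\in A_1}|e_i|$. Applying (4.2) and then (4.1), we obtain

$$D(\eta^\dagger)-D(\eta)\le n^C\delta_n-\frac\tau2\sum_{i\in A_1}|e_i|+\tau^2b_n^2\sum_{i\notin T}e^{\eta_i}+4b_n\sum_{i\notin T}Y_i\bar h(Z_i). \tag{4.7}$$

We bound the three sums in turn. Since $|\mathcal M|\ge2$, Lemma 4 applies to $S+j$ and gives

$$\sum_{i\in A_1}|e_i|\ge m\,n^{2au-o(1)}=Rn^{-\kappa-o(1)}.$$

By (4.2) and (4.4),

$$\sum_{i\notin T}e^{\eta_i}\le2D(\eta)+8R\le Rn^{o(1)}.$$

By (4.4) and (4.6),

$$\sum_{i\notin T}Y_i\bar h(Z_i)\le Rn^{-\omega+o(1)}.$$

Thus the right side of (4.7) is at most

$$n^C\delta_n-R\big\{n^{-2\kappa-\epsilon-o(1)}-n^{-2\kappa-2\epsilon+o(1)}-n^{-\omega+o(1)}\big\}.$$

The first term in braces dominates the other two, and $\delta_n$ is smaller than every power of $n$. So this expression is less than $-\delta_n$ for large $n$. It follows that $D(S+f)\le D(\eta^\dagger)<D(S+j)$, which contradicts the selection of $j$. This proves Theorem 2.

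**Proof of Theorem 3.** (i) Let $\pi(t)=1-\exp(-e^t)$. Gaussian integration by parts gives

$$\mathrm E[1\{Y>0\}X_j]=\mathrm E[g_j(Z)\pi'(\eta^*)],$$

which is zero for $j\notin\mathcal M$. For $j\in\mathcal M$, the function $g_j$ has constant sign, and

$$\mathrm E[\pi'(\eta^*)\mid Z]\ge c\,\mathrm P(|\eta^*|\le1\mid Z)\ge c/(1+\sigma).$$

So the expectation is at least $c/\sqrt{\log n}$ in absolute value. The summands are uniformly sub-Gaussian. Hence all $p$ sample means are within $O_p(\sqrt{\log p/n})=o_p(1/\sqrt{\log n})$ of their expectations, and (i) follows.

(ii) Since $d(y,\log\mu)\le(y-\mu)^2/\mu$, we have $D(\mathcal M)\le D(\eta^*)=O_p(n)$. Every other $S$ with $|S|\le|\mathcal M|$ omits a relevant covariate. Fix any admissible $\gamma$. By Lemma 4 and (4.4), w.h.p. all such sets satisfy $D(S)\ge n^{\psi(u)-o(1)}$. As $\psi(u)=1+u(2a-u)>1$, this proves (ii).

## 5. Conclusions

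For the Poisson model with independent normal covariates and Assumptions D and G, the bounded predictor condition can be relaxed to $\sigma^2\le(2-\epsilon)\log(n/\log p)$ when $|\mathcal M|=o(\log n)$. For FR the constant 2 is optimal. Just beyond it there are two-covariate models in which FR selects only noise for polynomially many steps, although recovery of $\mathcal M$ remains easy.

Several questions remain open. Theorem 2 is proved for FR and for coefficient vectors of constant norm. Its competitor adjusts the intercept, which SC does not allow. We do not claim that the exponent $\gamma$ is optimal, and we have not treated $\zeta\le\lambda$. Theorem 1 concerns the order of selection and does not provide a stopping rule.

## Supplementary Material

## S1 Proofs of Lemmas 1–5

**Proof of Lemma 1.** Put $\delta=c_*/\Lambda$. If the conclusion fails, then for some index set $U$ with $|U|>q/2$ the polytope

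$$\{x\in E|_U:\ |x_i-\xi_i|\le\delta\text{ for all }i\in U\}$$

is nonempty. Here $E|_U$ is the restriction of $E$ to the coordinates in $U$. The polytope is bounded, so it has a vertex. That vertex is the unique solution in $E|_U$ of equations $x_i=\xi_i\pm\delta$, $i\in U_0$, for some $U_0\subset U$ with $|U_0|\le q/4$.

There are at most $4^q$ choices of $U$, $U_0$ and the signs. For each choice, $x$ is a function of $(\xi_i)_{i\in U_0}$. Given these variables, the remaining coordinates in $U$ all lie within $\delta$ of $x$ with probability at most $(2c_*)^{q/4}$. Taking $2c_*=(4e)^{-4}$ proves the lemma.

**Proof of Lemma 2.** The columns outside $\mathcal M\cup S$ remain independent standard normal vectors under the conditioning. For one such column, each requirement on $U$ has probability at least $\exp(-\log^6n)$. By symmetry, the requirements outside $U$ hold jointly with probability at least $1/3$. So a given column is suitable with probability at least

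$$\tfrac13\exp(-2m\log^6n)\ge p^{-1/2}.$$

There are at least $p/2$ columns, and $(1-p^{-1/2})^{p/2}\le e^{-\sqrt p/2}$.

**Proof of Lemma 3.** Split each cell into $Q=\lceil\log n\rceil$ equal subintervals. By binomial tail bounds, w.h.p. each subinterval contains $Z_i$ for at least

$$n^{1-v^2-o(1)}/J\ge n^{\gamma'-o(1)}$$

indices $i\in H$. By (4.3), these indices have $Y_i\ge n^{2av}/2$.

Condition on all $Y_i$, $Z_i$ and $\eta_i^*$, and on all noise columns. This determines $H$ and the path $S_k^\circ$. The response depends on $\boldsymbol X_i$ only through $\eta_i^*$. Hence, for fixed $j\in\mathcal M$, the variables $X_{1j},\dots,X_{nj}$ are conditionally independent and normal, with variances $1-g_j^2(Z_i)/\sigma^2\ge c_N$.

Fix $k$, $j$ and a subinterval, and consider the $q$ indices of $H$ in it. Let $E$ be spanned by the restrictions of $\mathcal V_{S_k^\circ}$ and of $(\log Y_i)$ to these indices. Then $\dim E\le rK+1\le q/4$. Apply Lemma 1 with $\xi_i=X_{ij}$. There are only polynomially many choices of $k$, $j$ and the subinterval, so its conclusion holds for all of them w.h.p.

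Now take $\eta^0$, $h$ and a cell with $\|h\|_l>0$. The polynomial piece of $h$ on this cell attains a value $h_l$ with $|h_l|=\|h\|_l$ on the closure of some subinterval. Markov's inequality for polynomials gives $|h-h_l|\le2r^2\|h\|_l/Q$ on that subinterval. For the indices of $H$ in it,

$$\eta_i-\log Y_i=h_l(X_{ij}-x_i)+O(\|h\|_l\,b_n/Q),\qquad x_i=\frac{\log Y_i-\eta_i^0}{h_l}.$$

Since $x\in E$ and $b_n/Q\to0$, at least half of these indices have $|\eta_i-\log Y_i|\ge c\|h\|_l$. Each of them contributes at least $cn^{2av}\min(\|h\|_l^2,\|h\|_l)$ to $D(\eta)$. Summing over the cells proves the lemma.

**Proof of Lemma 4.** Fix $S$ and $j\in\mathcal M\setminus S$. Condition on the index variables, all columns except the $j$th, and the set $A$. This determines $\mathcal V_S$. The variables $\eta_i^*$, $i\in A$, are then independent. Each is a normal variable with variance $g_j^2(Z_i)$ and mean $\alpha_i=\sum_{j'\ne j}X_{ij'}g_{j'}(Z_i)$, restricted to an interval of length one.

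On the event (4.3), this interval meets $[\alpha_i-b_n|g_j(Z_i)|,\ \alpha_i+b_n|g_j(Z_i)|]$ for every $i\in A$. This last property depends only on the conditioning variables. When it holds, each log-density has Lipschitz constant at most $b_n/c_g+1/c_g^2$. A density on a unit interval with $\Lambda$-Lipschitz logarithm is at most $1+\Lambda$. So all the conditional densities are bounded by $Cb_n$.

By (4.4), both $\dim\mathcal V_S\le(K+1)L$ and $(K+1)\log(p+1)$ are $o(|A|)$. We may therefore apply Lemma 1 and take a union bound over $(S,j)$. W.h.p., every $\eta$ under consideration has $|\eta_i-\eta_i^*|\ge c/b_n$ for at least half of $A$. By (4.3), the same holds with $\log Y_i$ in place of $\eta_i^*$ and a smaller $c$. As $Y_i\ge n^{2au}/2$ on $A$, the lemma follows.

**Proof of Lemma 5.** Put $N_l=n\int_{I_l}\bar\mu$. The function $\log\bar\mu$ has Lipschitz constant $O(\log^{3/2}n)$, and it is constant if $\lambda=0$. Hence $\bar\mu=(1+o(1))JN_l/n$ on $I_l$, and

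$$\sup_z\bar\mu(z)\le n^{o(1)}N/n,\qquad\max_lN_l\le n^{o(1)}N/J. \tag{S1.1}$$

For $S\subset\mathcal M$,

$$\log\mu_{iS}=\boldsymbol X_{iS}^T\boldsymbol g_S(Z_i)+\|\boldsymbol g_{\mathcal M\setminus S}(Z_i)\|^2/2.$$

Replace each coefficient function $\varphi$ here, including the intercept, by $\sum_k\varphi(z_k)B_k$, where $B_k(z_k)>0$. This defines $\widetilde\eta_S$. The error in each function is $n^{o(1)}/J$, and it is zero if $\lambda=0$. Together with (4.3), this gives the first part of (i), and also $\max_i|\widetilde\eta_{iS}|\le n^{o(1)}$.

*Truncation.* Fix $\theta\in(a^2,1-\zeta)$, $S\subset\mathcal M$ and $f\notin\mathcal M$. Call observation $i$ *light* if $\max(Y_i,\mu_{iS})\le n^\theta\bar\mu(Z_i)$, and *heavy* otherwise. Let $\chi_i=1$ if $i$ is light and $|X_{ij}|\le\log n$ for all $j\in\mathcal M+f$. Otherwise let $\chi_i=0$.

For $0<t\le1$, lognormal moments and the bound $\mathrm E[Y_i^{1+t}\mid\eta_i^*]\le2\max(1,e^{\eta_i^*})^{1+t}$ give

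$$\mathrm E[Y_i^{1+t}+\mu_{iS}^{1+t}\mid Z_i]\le\bar\mu(Z_i)^{1+t}\,n^{t(1+t)a^2+o(1)}.$$

Choose $t$ with $(1+t)a^2<\theta$, and put $W_i=1+\sum_{j\in\mathcal M+f}|X_{ij}|$. Then, for some $c_1>0$,

$$\mathrm E[(Y_i+\mu_{iS})(1-\chi_i)W_i^2\mid Z_i]\le n^{-c_1}\bar\mu(Z_i). \tag{S1.2}$$

Indeed, if all these covariates are at most $\log n$ in absolute value, then $W_i\le n^{o(1)}$ and we use the moment bound. The complementary event has probability smaller than every power of $n$, and there we use the Cauchy–Schwarz inequality.

Fix $\epsilon>0$ smaller than $c_1$, than $(1-\theta-\zeta)/3$, and than the exponent in the first part of (i). There are only $n^{o(1)}$ sets $S\subset\mathcal M$. By Markov's inequality for the heavy observations and Bernstein's inequality for the light ones, w.h.p., for all $S$ and $l$,

$$\sum_{i\text{ heavy}}(Y_i+\mu_{iS})\le n^{-\epsilon}N,\qquad\sum_{i\text{ light},\,Z_i\in I_l}(Y_i+\mu_{iS})\le CN_l. \tag{S1.3}$$

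This completes (i).

For (iii), the sum has expectation $n\int\bar\mu g_j$, which is at least $c_gN$ in absolute value. Its heavy part has expected absolute value at most $n^{-c_1}N$ by (S1.2). Its light part has variance at most $n^{\theta-1+o(1)}N^2$ by (S1.1). Markov's and Chebyshev's inequalities, with a union bound over $S$ and $j$, prove (iii).

*Good cells.* It remains to prove (ii). Condition on the cell containing each $Z_i$. W.h.p. every cell contains between $n/(2J)$ and $2n/J$ observations.

Take a basis of the polynomials of degree less than $r$ that is orthonormal for the uniform distribution on $I_l$. For $Z_i\in I_l$, let $w_i$ list the products of these polynomials at $Z_i$ with $1$ and with $X_{ij}$, $j\in S+f$. Then $\|w_i\|\le CW_i$. With sums over $Z_i\in I_l$, define

$$s_l=\sum\chi_i(Y_i-\mu_{iS})w_i,\qquad\Gamma_l=\sum\chi_i\mu_{iS}w_iw_i^T,\qquad V_l=\sum(Y_i+\mu_{iS})(1\{i\text{ light}\}-\chi_i).$$

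Since $\mathrm E[(Y_i-\mu_{iS})w_i\mid Z_i]=0$, (S1.2) gives $\|\mathrm Es_l\|+\mathrm EV_l\le Cn^{-c_1}N_l$. For a scalar $\alpha$ and a vector $\beta$ indexed by $S+f$,

$$\mathrm E[\mu_{iS}(\alpha+\beta^T\boldsymbol X_{i,S+f})^2\mid Z_i]=\bar\mu(Z_i)\big\{(\alpha+\beta_S^T\boldsymbol g_S(Z_i))^2+\|\beta\|^2\big\}\ge\bar\mu(Z_i)\frac{\alpha^2+\|\beta\|^2}{2+2\sigma^2}.$$

With (S1.2), this gives $\lambda_{\min}(\mathrm E\Gamma_l)\ge n^{-o(1)}N_l$.

Call a cell *bad* if some entry of $s_l$, $\Gamma_l$ or $V_l$ differs from its mean by more than $n^{-\epsilon}N_l$, and *good* otherwise. There are $n^{o(1)}$ entries. Their summands are bounded by $n^{\theta+o(1)}JN_l/n$ and have mean absolute value at most $n^{o(1)}JN_l/n$. By Bernstein's inequality, a cell is bad with probability at most $\exp(-n^{1-\theta-2\epsilon-o(1)}/J)$.

The cells are conditionally independent. So the probability that more than $n^{-\epsilon}J$ of them are bad is at most

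$$2^J\exp(-n^{1-\theta-3\epsilon-o(1)}).$$

Since $1-\theta-3\epsilon>\zeta>\lambda$, this bound still tends to zero after summing over all $(S,f)$.

*The possible decrease in $D$.* Discard the observations that have $\chi_i=0$ or lie in bad cells. By (S1.1), (S1.3) and the bound on $V_l$ in good cells, their total of $Y_i+\mu_{iS}$ is at most $n^{-\epsilon+o(1)}N$. Also $d(Y_i,\widetilde\eta_{iS})\le n^{o(1)}(Y_i+\mu_{iS})$. Since $d\ge0$, the discarded observations can reduce $D$ from $D(\widetilde\eta_S)$ by at most $n^{-\epsilon+o(1)}N$.

On a good cell, every element of $\mathcal V_{S+f}$ has the form $\widetilde\eta_{iS}+w_i^T\beta$. By (4.1), the retained observations in that cell reduce $D$ by

$$F(\beta)=\sum\chi_i\big\{(Y_i-e^{\widetilde\eta_{iS}})w_i^T\beta-e^{\widetilde\eta_{iS}}\phi(w_i^T\beta)\big\}.$$

If $\|\beta\|\le n^{-\epsilon/2}$, then $|w_i^T\beta|\le1$ whenever $\chi_i=1$. The bounds on $s_l$ and $\Gamma_l$, together with (i) and (S1.3), then give

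$$F(\beta)\le N_l\big(n^{-\epsilon+o(1)}\|\beta\|-n^{-o(1)}\|\beta\|^2\big).$$

This is negative when $\|\beta\|=n^{-\epsilon/2}$. Since $F$ is concave and $F(0)=0$, its supremum is attained inside that ball and is at most $n^{-\epsilon}N_l$. Summing over the good cells and adding the discarded part proves (ii).
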